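# Sampling from multimodal distributions with known modes: Sharp query bounds and the limits of warm starts

Claude

*Autonomous unpublished manuscript*

## Abstract

Warm starts are a natural way around the hardness of multimodal sampling. Lee and Santana-Gijzen proved a polynomial bound for sampling from a mixture when each component keeps a significant share of the mass under every tilt towards its warm start point. We determine what can be achieved without this condition. For mixtures of $1$-strongly log-concave, $\kappa$-log-smooth densities on $\mathbb R^d$ whose exact modes are given, the query complexity of sampling is
$$\left(\frac{\kappa^{1/4}+\kappa^{-1/4}}{2}\right)^{d}$$
up to polynomial factors. The lower bound holds for two components of equal weight, and a simple Markov chain attains it. We also show that the tilt condition needs almost no more separation between the modes than any algorithm does. For large $\kappa$, it holds once the squared distances between modes reach $d(\ln\kappa+1)$, while at $d(\ln\kappa-2)$ every algorithm needs exponentially many queries. The upper bound rests on a sharp inequality for the overlap between a log-concave density and a Gaussian at its mode. The lower bound hides the extremal density for this inequality beneath a second component.

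## 1 Introduction

Many problems in Bayesian inference require samples from a density $\pi$ that can only be evaluated up to a constant. When $\pi$ has several modes, local Markov chains rarely move between them, and in the worst case every algorithm needs exponentially many evaluations [GLR18]. The standard hard instances work by hiding the location of a mode. It is therefore reasonable to hope that sampling becomes easy once the modes are known.

The Annealed Leap-Point Sampler (ALPS) [TMR21, RRT22] is built on this hope. It cools the target until it concentrates near the given modes, and then jumps between them. Lee and Santana-Gijzen [LS25] introduced a reweighted version, Re-ALPS, and proved a non-asymptotic bound for it. Their bound is polynomial in $1/c_{tilt}$, where $c_{tilt}$ is the smallest share of the mass that a component has when the target is tilted towards its own warm start point. They note that this condition can force components of different shapes to be far apart, and they suggest adaptive tilts as a way to weaken it [LS25, Section 5 and Appendix F.2].

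In this paper we ask how far any such improvement can go. We work in a favorable setting: the target is an exact mixture of strongly log-concave densities with condition number $\kappa$, and the warm start points are the exact modes of the components. Rejection sampling solves this problem with about $\kappa^{d/2}$ queries. We show that the true complexity is $\Gamma^d$ up to polynomial factors, where
$$\Gamma=\Gamma(\kappa):=\frac{\kappa^{1/4}+\kappa^{-1/4}}{2}.$$

Thus for no fixed $\kappa>1$ do the modes suffice for polynomial-time sampling. They are nevertheless worth much more than rejection sampling suggests. For $\kappa=2$, the base of the exponential falls from $1.414$ to $1.015$.

Our constructions give two further limits on improving [LS25]. First, the cost of any algorithm must be at least linear in $1/c_{tilt}$. Second, as $\kappa\to\infty$, the separation $\sqrt{d\ln\kappa}$ that guarantees the tilt condition is necessary for every algorithm, including the leading constant.

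There are two main difficulties. For the upper bound, we must find the smallest possible overlap between a component and a Gaussian at its mode. The worst component is not itself Gaussian, but a Gaussian sheared along a circular cone. For the lower bound, an exact oracle can detect even a tiny contribution from a hidden component. We must cancel that contribution exactly while keeping the other component in the same class, since any loss in $\kappa$ would change the base.

### 1.1 Hardness with different kinds of advice

We group earlier work by the advice given to the algorithm, following the classification in [LS25].

**No advice.** Simulated tempering is efficient for mixtures of translates of one strongly log-concave density [GLR18, Zho25]; see [Qin26] for recent decomposition bounds for mixtures. It can be exponentially slow when the shapes differ [WSH09], and local chains can be slow even on unimodal targets [BMNW23].

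The closest lower bound against all algorithms is due to Ge, Lee and Risteski [GLR18]. They prove an $e^{\Omega(d)}$ bound for bounded perturbations of a mixture of two Gaussians with different variances. The idea of concealing one component beneath another is theirs. He and Zhang [HZ25] determine the complexity for general smooth potentials with bounded second moment, up to a constant in the exponent, and [OSH+26] prove a lower bound on the torus. In these constructions the secret is the location of a bump. In ours all modes are public, and the secret is the shape of a component.

**Strong advice.** Given enough samples from the target, a local chain started from their empirical distribution samples efficiently from a mixture of rapidly mixing components [KLV25, HMRW24]. Our lower bound shows that modes cannot play the role of these samples.

**Weak advice.** ALPS was analyzed in a scaling limit in [RRT22], and [LS25] give a general polynomial bound under the tilt condition. We know of no earlier query lower bound for log-concave mixtures with given modes that is exponential in $d$. Without a tilt condition, the best upper bound we know of comes from the standard fact that a Gaussian at the mode is $\kappa^{d/2}$-warm (see, e.g., [DCWY19]).

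**Theoretical tools.** Our sampler adds an artificial atom to the state space, a device of Brockwell and Kadane [BK05]. We analyze it by splitting the Dirichlet form over components, as in [MR02, GLR18], using the spectral gap for random walk Metropolis from [ALPW24]. The overlap inequality combines Stam's inequality [Sta59, Car91] with the integration step of Herbst's argument [BGL14]. The link between overlap and the integrals $\int p^\lambda\nu^{1-\lambda}$ goes back to Chernoff [Che52].

### 1.2 Problem statement and assumptions

For $\kappa>1$, let $\mathcal V_\kappa$ be the class of $1$-strongly convex, $\kappa$-smooth functions. Equivalently, $V\in\mathcal V_\kappa$ if both $V-\frac12|x|^2$ and $\frac\kappa2|x|^2-V$ are convex.

**Assumption 1.1.**

1. (Mixture) The target is $\pi=\sum_{k=1}^M\alpha_k\pi_k$ on $\mathbb R^d$, where $\pi_k\propto e^{-V_k}$ and $V_k\in\mathcal V_\kappa$.
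2. (Known modes) The point $x_k$ is the minimizer of $V_k$.

**Problem 1.2.** Given $\kappa$, the points $x_1,\dots,x_M$, and queries to $f=Z\pi$ for an unknown $Z>0$, output a point whose law is within $\epsilon$ of $\pi$ in total variation.

Our algorithm uses only values of $f$. Our lower bounds apply to randomized adaptive algorithms with unlimited computation. They also allow *local queries*, which return the germ of $f$ at the query point, and hence every derivative that exists there.

Let $q_\beta(x)=e^{-\beta|x|^2/2}$. The best constant in the warm start condition of [LS25, Assumption 1.1] is
$$c_{tilt}:=\min_k\ \inf_{\beta\ge0}\ \frac{\int\alpha_k\pi_k(x)q_\beta(x-x_k)\,dx}{\int\pi(x)q_\beta(x-x_k)\,dx}\ \le\ \min_k\alpha_k .$$
The other parts of their assumption hold automatically here for Langevin diffusion, with Poincaré constant $1$, because the tilted components are $1$-strongly log-concave.

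### 1.3 Organization of paper

Section 2 describes the hard components and the sampler. Section 3 states the results and outlines the proofs, and Section 4 gives two examples.

The proofs are in the appendix. Appendix A proves the overlap inequality, and Appendix B bounds the spectral gap of the sampler. Appendix C shows how to hide a component. Appendix D combines these to prove the main theorem, and Appendix E treats separated modes. Appendix F states the standard facts that we use.

### 1.4 Notation

Throughout,
$$\rho=\sqrt\kappa,\qquad b=\kappa^{1/4}-\kappa^{-1/4},\qquad\text{so that}\qquad b^2=\rho+\frac1\rho-2,\qquad \Gamma^2=1+\frac{b^2}4=\frac{(\rho+1)^2}{4\rho}.$$
The *overlap* of two densities is $\int\min\{p,\nu\}$. Given a unit vector $v$, we write $t=\langle x,v\rangle$ and $r=|x-tv|$ for the axial and radial coordinates of $x$.

## 2 The Hard Instances and the Sampler

### 2.1 Cone Potentials

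A component is hard to find from its mode if it decays slowly only in a narrow set of directions.

**Definition 2.1.** For a unit vector $v\in\mathbb R^n$, $n\ge2$, and an acute angle $\psi$, let $C_v=\{x: r\cos\psi\le t\sin\psi\}$. The **cone potential** is
$$W_v(x)=\frac12|x|^2+\frac{\kappa-1}2\operatorname{dist}(x,C_v)^2 .$$

The function $\operatorname{dist}(x,C_v)^2$ is convex, and so is $|x|^2-\operatorname{dist}(x,C_v)^2=\sup_{y\in C_v}(2\langle x,y\rangle-|y|^2)$. Hence $W_v\in\mathcal V_\kappa$. Its minimizer is $0$ for every $v$.

In our hard instances, the second component is built from $e^{-W_v}$ with $v$ random. The first is a Gaussian from which the second has been subtracted wherever it is relatively small. Their sum is exactly Gaussian outside a cone around $v$.

### 2.2 Main Algorithm

Let $\nu=\frac1M\sum_{j=1}^M N(x_j,\kappa^{-1/2}I)$. We add a state $\circ$ to $\mathbb R^d$, and route all jumps between modes through it. The motivation is that a direct jump needs two rare events at once, one to leave a component and one to enter another. With the extra state, these can happen at different times.

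**Definition 2.2.** For a weight $w>0$, one step of the chain $P_w$ on $\mathbb R^d\cup\{\circ\}$ is as follows.

1. With probability $1/2$, stay.
2. With probability $1/4$, make a local move. From $x\in\mathbb R^d$, propose $y\sim N(x,\frac1{2\kappa d}I)$ and accept with probability $\min\{1,f(y)/f(x)\}$. From $\circ$, stay.
3. With probability $1/4$, attempt a leap. From $\circ$, propose $y\sim\nu$ and accept with probability $\min\{1,wf(y)/\nu(y)\}$. From $x\in\mathbb R^d$, move to $\circ$ with probability $\min\{1,\nu(x)/(wf(x))\}$.

The right weight is $w\approx1/Z$, and the algorithm reaches it by doubling. We state the algorithm for modes known to within a distance $R$, so that $R=0$ in Problem 1.2. Set
$$\omega_0=\frac{\Gamma^{-d}}{3+2d\ln\Gamma},\qquad \Lambda=\frac{\rho R^2}2+R\sqrt{2\rho\ln\frac2{\omega_0}},\qquad \omega=\frac{\omega_0e^{-\Lambda}}2,\qquad g=\frac{\omega}{4\cdot10^5(M+\kappa d)}. \tag{2.1}$$

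> **Algorithm 1.**
>
> **Input:** points $x_1,\dots,x_M$ and parameters $\kappa,R,\epsilon$. **Output:** a point of $\mathbb R^d$.
>
> 1. Set $Z_+=(2\pi)^{d/2}e^{\kappa R^2/2}\sum_j f(x_j)$ and $J=\lceil\log_2(M\kappa^{d/2}e^{\kappa R^2/2})\rceil$.
> 2. Set $K=\lceil\log_2(2/\epsilon)\rceil$ and $T=\lceil g^{-1}\ln(2K(J+1)/\epsilon)\rceil$.
> 3. For $i=0,1,\dots,J$, repeat the following $K$ times. Run $P_w$ with $w=2^i/Z_+$ for $T$ steps from $\circ$. If the final state lies in $\mathbb R^d$, return it.
> 4. If nothing has been returned, return $x_1$.

## 3 Main Results

**Theorem 3.1.** Let $d\ge2$, $\kappa>1$ and $\epsilon\in(0,1/2)$. There is a universal constant $c>0$ such that the following hold.

1. (Lower bound) There is a family of targets satisfying Assumption 1.1 with $M=2$, $\alpha_1=\alpha_2=\frac12$, $x_1=x_2=0$ and $c_{tilt}\ge c\,\Gamma^{-d}/(\kappa^3d^2)$, with the following property. If an algorithm makes at most $N$ local queries and has total variation error at most $1/4$ on every target in the family, then
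$$N+1\ge\frac{c\,\Gamma^d}{\kappa^3d^2}.$$
2. (Upper bound) Algorithm 1 solves Problem 1.2 with
$$\Gamma^d\cdot\operatorname{poly}\big(d,\kappa,M,\ln(1/\epsilon)\big)$$
evaluations of $f$ and arithmetic operations. It remains correct if we only assume that the mode of every component is within distance $R$ of some $x_j$. The cost is then multiplied by $e^{\Lambda}\operatorname{poly}(1+R)$, which is $e^{o(d)}$ for fixed $\kappa$ and $R=o(\sqrt d)$.

The upper bound needs no minimum weight and tolerates spurious warm start points. In the lower bound, the origin is the only critical point of $\pi$, and $\pi$ is exactly Gaussian near it. So neither a list of all local maxima nor the Hessians used by ALPS would help.

Since $\ln\Gamma\sim(\kappa-1)^2/32$ as $\kappa\to1$, polynomially many queries suffice for two components exactly when $\kappa-1=O(\sqrt{\ln d/d})$. Taking $\kappa=2$ in part 1 gives the following.

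**Corollary 3.2.** For no $\delta>0$ can Problem 1.2 be solved with $\operatorname{poly}(d)\cdot c_{tilt}^{-(1-\delta)}$ queries, even for $M=2$, $\kappa=2$ and $\epsilon=1/4$.

The modes coincide in Theorem 3.1(1). The next result shows how far apart they can be before the hardness disappears.

**Theorem 3.3 (Separated modes).** Let $\kappa>1$ and $\Delta=\min_{j\ne k}|x_j-x_k|$.

1. Under Assumption 1.1, if $\Delta^2\ge d\max\{8,\ 1+\ln\kappa\}$, then $c_{tilt}=\min_k\alpha_k$.
2. Fix $\delta$ with
$$0<\delta<\delta_\kappa:=\Big(1-\frac1\kappa\Big)\ln\frac{(\kappa+1)^2}{4\kappa}.$$
Then Problem 1.2 with $\epsilon=1/4$ needs $e^{\Omega(d)}$ local queries as $d\to\infty$, even for two components of equal weight with $\Delta^2\ge\delta d$. The implied constant depends only on $\kappa$ and $\delta$.

We have $\delta_\kappa>0$ for every $\kappa>1$, and $\delta_\kappa\ge\ln\kappa-\frac1e-\ln4>\ln\kappa-2$. Part 1 gives the largest possible $c_{tilt}$, which is the regime of the polynomial bound in [LS25]. So in the worst case over this class, no change of algorithm can lower the required value of $\Delta^2/d$ by more than an additive constant. For $\kappa\ge e^7$, that constant is at most $3$.

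The upper bound comes from the following inequality, which may be of independent interest.

**Proposition 3.4 (Overlap with a Gaussian).** Let $p\propto e^{-V}$, where $V\in\mathcal V_\kappa$ has minimizer $x^*$, and let $\nu_*=N(x^*,\kappa^{-1/2}I)$. Then for every $\lambda\in[0,1]$,
$$\int p^\lambda\nu_*^{1-\lambda}\ \ge\ \big(1+b^2\lambda(1-\lambda)\big)^{-d/2}\ \ge\ \Gamma^{-d}. \tag{3.1}$$
Moreover, $\int\min\{p,\nu_*\}\ge\omega_0$.

### 3.1 Proof Overview

The proof of Theorem 3.1 has four steps.

1. **Interpolating to a Gaussian.** Along the path $p^\lambda\nu_*^{1-\lambda}$, smoothness and strong convexity give a linear constraint on the Fisher information and the second moment. Stam's inequality turns this into a differential inequality, which integrates to (3.1). Log-concavity then converts (3.1) into an overlap bound.
2. **Decomposing the chain.** Each component mixes under local moves and reaches $\circ$ through its overlap with $\nu$. This gives a spectral gap that is linear in the overlap (Lemma B.1).
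3. **Hiding a component.** The extremal Gaussian has curvature $\sqrt\kappa$, strictly between $1$ and $\kappa$. This leaves room to subtract another component from it without leaving $\mathcal V_\kappa$ (Lemma C.2).
4. **Reducing to search.** A sampler must find the cone in which the hidden component shows (Lemma C.3). For the right choice of $\psi$, this cone occupies about a $\Gamma^{-d}$ fraction of the sphere.

## 4 Motivating Examples

The first example shows why the optimal cost does not follow from a bound in terms of $c_{tilt}$.

**Example 4.1 (A very small tilt coefficient).** Let $\pi=\frac12N(0,I)+\frac12N(0,\kappa^{-1}I)$. As $\beta\to\infty$, the share of the first component tends to $1/(1+\kappa^{d/2})$. Hence $1/c_{tilt}\ge\kappa^{d/2}\ge\Gamma^{2d}$.

The second explains where $\Gamma$ comes from.

**Example 4.2 (A sheared Gaussian).** Push $N(0,\rho^{-1}I)$ forward by the volume-preserving map $x\mapsto x+brv$. The exponent of the density changes from $-\frac\rho2(t^2+r^2)$ to $-\frac\rho2((t-br)^2+r^2)$. The quadratic form $\rho((t-br)^2+r^2)$ in $(t,r)$ has eigenvalues exactly $1$ and $\kappa$, so $b$ is the largest shear that the curvature bounds allow.

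The sheared density exceeds the original one where $t>br/2$. This is a cone whose half-angle has sine $(1+b^2/4)^{-1/2}=1/\Gamma$. The sheared potential is not smooth on the axis, and the cone potential with $\sin^2\psi=1/(1+\rho)$ repairs this.

## 5 Conclusion and Further Work

We have determined the cost of sampling from a well-conditioned log-concave mixture with known modes, up to polynomial factors. Some assumption like the tilt condition of [LS25] is unavoidable, and the separation that guarantees it is nearly optimal.

**Limitations.** Theorem 3.3 leaves an additive gap in $\Delta^2/d$, which matters most when $\kappa$ is close to $1$. On the tractable side, it verifies the hypothesis of [LS25], whose bound is stated in continuous time; we do not analyze a discretization. Our hard potentials have Lipschitz gradients but are not analytic, so the lower bounds do not apply to parametric families such as exact Gaussian mixtures.

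**Other advice.** The extremal component has its mean far from its mode. This suggests the following question. *What is the base of the exponential if the algorithm is given the means of the components instead?*

## References

- [ALPW24] C. Andrieu, A. Lee, S. Power, A. Q. Wang. Explicit convergence bounds for Metropolis Markov chains: isoperimetry, spectral gaps and profiles. *Ann. Appl. Probab.*, 2024. arXiv:2211.08959.
- [BGL14] D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.
- [BK05] A. Brockwell, J. Kadane. Identification of regeneration times in MCMC simulation, with application to adaptive schemes. *J. Comput. Graph. Statist.*, 2005.
- [BMNW23] A. Bandeira, A. Maillard, R. Nickl, S. Wang. On free energy barriers in Gaussian priors and failure of cold start MCMC for high-dimensional unimodal distributions. *Phil. Trans. R. Soc. A*, 2023.
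- [Car91] E. Carlen. Superadditivity of Fisher's information and logarithmic Sobolev inequalities. *J. Funct. Anal.*, 1991.
- [Che52] H. Chernoff. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Ann. Math. Statist.*, 1952.
- [DCWY19] R. Dwivedi, Y. Chen, M. Wainwright, B. Yu. Log-concave sampling: Metropolis–Hastings algorithms are fast. *JMLR*, 2019.
- [GLR18] R. Ge, H. Lee, A. Risteski. Simulated tempering Langevin Monte Carlo II: An improved proof using soft Markov chain decomposition. arXiv:1812.00793.
- [HMRW24] B. Huang, S. Mohanty, A. Rajaraman, D. X. Wu. Weak Poincaré inequalities, simulated annealing, and sampling from spherical spin glasses. arXiv:2411.09075.
- [HZ25] Y. He, C. Zhang. On the query complexity of sampling from non-log-concave distributions. arXiv:2502.06200.
- [KLV25] F. Koehler, H. Lee, T.-D. Vuong. Efficiently learning and sampling multimodal distributions with data-based initialization. *COLT*, 2025. arXiv:2411.09117.
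- [LS25] H. Lee, M. Santana-Gijzen. Sampling from multimodal distributions with warm starts: Non-asymptotic bounds for the Reweighted Annealed Leap-Point Sampler. arXiv:2512.17977.
- [MR02] N. Madras, D. Randall. Markov chain decomposition for convergence rate analysis. *Ann. Appl. Probab.*, 2002.
- [Nes04] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
- [OSH+26] E. Olivucci, M. Sobchuk, S. Hoque, J. Hnybida, K. W. Kim, A. Shayeghi, P. Ronagh. Provable quantum-classical separation for continuous Gibbs sampling. arXiv:2608.24527.
- [Pré73] A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)*, 1973.
- [Qin26] Q. Qin. Decomposition bounds for MCMC with mixture targets: multimodality and heavy-tailedness. arXiv:2611.20513.
- [RRT22] G. Roberts, J. Rosenthal, N. Tawn. Skew Brownian motion and complexity of the ALPS algorithm. *J. Appl. Probab.*, 2022.
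- [Sta59] A. Stam. Some inequalities satisfied by the quantities of information of Fisher and Shannon. *Inform. Control*, 1959.
- [TMR21] N. Tawn, M. Moores, G. Roberts. Annealed Leap-Point Sampler for multimodal target distributions. arXiv:2112.12908.
- [WSH09] D. Woodard, S. Schmidler, M. Huber. Sufficient conditions for torpid mixing of parallel and simulated tempering. *Electron. J. Probab.*, 2009.
- [Zho25] Q. Zhou. Polynomial mixing times of simulated tempering for mixture targets by conductance decomposition. arXiv:2511.00708.

## A Overlap with a Gaussian

We prove the two parts of Proposition 3.4, and then allow an error in the mode.

*Proof of (3.1).* Apply the change of variables $x\mapsto\kappa^{1/4}(x-x^*)$. Then $\nu_*=N(0,I)$, and $V$ is $\rho^{-1}$-strongly convex and $\rho$-smooth with $\nabla V(0)=0$. Lemma F.1 gives $|\nabla V|^2+|x|^2\le(\rho+\rho^{-1})\langle x,\nabla V\rangle$, that is,
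$$|\nabla V-x|^2\le b^2\langle x,\nabla V\rangle. \tag{A.1}$$

Fix $\lambda\in(0,1]$. Let $U=\lambda V+(1-\lambda)|x|^2/2$ and $\mu_\lambda\propto e^{-U}\propto p^\lambda\nu_*^{1-\lambda}$. Define
$$m=\tfrac1d\,\mathbb E_{\mu_\lambda}|x|^2,\qquad F=\tfrac1d\,\mathbb E_{\mu_\lambda}|\nabla U|^2,\qquad G=G(\lambda)=1+b^2\lambda(1-\lambda).$$
Multiplying (A.1) by $\lambda^2$ gives
$$|\nabla U-x|^2\le b^2\lambda\,\langle x,\nabla U-(1-\lambda)x\rangle .$$
Take expectations and use $\mathbb E_{\mu_\lambda}\langle x,\nabla U\rangle=d$. This yields $F-2+m\le b^2\lambda(1-(1-\lambda)m)$, or
$$F+Gm\le2+b^2\lambda. \tag{A.2}$$

We now use Stam's inequality (Lemma F.2), then $\ln F\le\ln G+F/G-1$, and then (A.2):
$$\frac2d\operatorname{KL}(\mu_\lambda\|\nu_*)\le m-1+\ln F\le\ln G+\frac{F+Gm}G-2\le\ln G+\frac{2+b^2\lambda-2G}{G}=\ln G-\frac{\lambda G'}G .$$

Let $\Phi(\lambda)=\ln\int p^\lambda\nu_*^{1-\lambda}$ and $\Psi(\lambda)=-\frac d2\ln G(\lambda)$. We may differentiate $\Phi$ under the integral, because $\ln(p/\nu_*)$ grows at most quadratically and $U$ is $\rho^{-1}$-strongly convex. This gives $\operatorname{KL}(\mu_\lambda\|\nu_*)=\lambda\Phi'-\Phi$. The last display therefore says that
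$$\lambda\Phi'-\Phi\le\lambda\Psi'-\Psi .$$
Equivalently, $(\Phi-\Psi)/\lambda$ is non-increasing on $(0,1]$. It vanishes at $\lambda=1$, so $\Phi\ge\Psi$ on $(0,1]$. The case $\lambda=0$ is trivial, and $G\le1+b^2/4=\Gamma^2$. ∎

*Proof of the overlap bound.* Let $O(s)=\int\min\{p,e^s\nu_*\}$ and $o=O(0)$. The integrand is jointly log-concave in $(x,s)$, so $\ln O$ is concave by Lemma F.3. Let $\sigma$ be a supergradient at $0$, so that $O(s)\le oe^{\sigma s}$ for all $s$.

We have $O(s)\to1$ as $s\to\infty$, and $e^{-s}O(s)\to1$ as $s\to-\infty$. So if $\sigma\notin(0,1)$, then $o=1$ and we are done. Assume $\sigma\in(0,1)$. For $A,B>0$, splitting the integral at $s=\ln(A/B)$ shows that
$$\sigma(1-\sigma)\int_{\mathbb R}\min\{A,e^sB\}e^{-\sigma s}\,ds=A^{1-\sigma}B^\sigma .$$
Combining this with (3.1) and the bound $O(s)\le\min\{oe^{\sigma s},1,e^s\}$, we get
$$\Gamma^{-d}\le\sigma(1-\sigma)\int_{\mathbb R} O(s)e^{-\sigma s}\,ds\le\sigma(1-\sigma)\int_{\mathbb R}\min\{o,e^{-\sigma s},e^{(1-\sigma)s}\}\,ds=o\Big(1+\ln\frac1o\Big).$$
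The right side is at most $2\sqrt o$, so $o\ge\Gamma^{-2d}/4$. Hence $1+\ln(1/o)\le3+2d\ln\Gamma$, and substituting this back gives $o\ge\omega_0$. ∎

**Lemma A.1.** In the setting of Proposition 3.4, if $|y-x^*|\le R$ and $\nu_y=N(y,\kappa^{-1/2}I)$, then $\int\min\{p,\nu_y\}\ge\omega$.

*Proof.* Under $\nu_*$, the variable $\ln(\nu_*/\nu_y)$ has law $N(\ell^2/2,\ell^2)$, where $\ell^2=\rho|y-x^*|^2\le\rho R^2$. By (2.1) and the Gaussian tail bound, it exceeds $\Lambda$ with probability at most $\omega_0/2$. Off this event, $\min\{p,\nu_y\}\ge e^{-\Lambda}\min\{p,\nu_*\}$. So the overlap is at least $e^{-\Lambda}(\omega_0-\omega_0/2)=\omega$. ∎

## B Markov Chain Decomposition

In this section, the mode of every component is within distance $R$ of some $x_j$. The chain $P_w$ is lazy, and it is reversible for the measure $\mu=\delta_\circ+wf(x)\,dx$. Let $\bar\mu=\mu/(1+wZ)$ be its stationary distribution. Conditioned on $\mathbb R^d$, it equals $\pi$.

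**Lemma B.1.** If $wZ\le2$, then $P_w$ has spectral gap at least $g$, and $TV(\delta_\circ P_w^T,\bar\mu)\le e^{-gT}$.

*Proof.* Let $\varphi\in L^2(\mu)$, and subtract a constant so that $\varphi(\circ)=0$. Write $\mathsf q$ for the density of the local proposal increment. The Dirichlet form of $P_w$ with respect to $\mu$ satisfies
$$4\,\mathscr E(\varphi)=\int\varphi^2\min\{\nu,wf\}+\frac w2\iint(\varphi(x)-\varphi(y))^2\min\{f(x),f(y)\}\,\mathsf q(x-y)\,dx\,dy .$$

For each component $k$, let $\nu_k$ be one of the Gaussians in $\nu$ whose center is within $R$ of the mode of $\pi_k$. Then $\nu\ge\nu_k/M$ for each $k$, so $\nu\ge\frac1M\sum_k\alpha_k\nu_k$. A minimum of sums is at least the sum of the minima, and $\min\{1/M,wZ\}\ge wZ/(2M)$. Therefore
$$4\,\mathscr E(\varphi)\ge wZ\sum_k\alpha_k\Big(\frac{A_k}{2M}+\mathscr E_k(\varphi)\Big),\qquad A_k:=\int\varphi^2\min\{\pi_k,\nu_k\}, \tag{B.1}$$
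where $\mathscr E_k$ is the Dirichlet form of random walk Metropolis for $\pi_k$.

Let $\bar\varphi=\mathbb E_{\pi_k}\varphi$. Integrate $\bar\varphi^2\le2\varphi^2+2(\varphi-\bar\varphi)^2$ against $\min\{\pi_k,\nu_k\}$. By Lemma A.1, this gives $\omega\bar\varphi^2\le2A_k+2\operatorname{Var}_{\pi_k}\varphi$. With Lemma F.4,
$$\mathbb E_{\pi_k}\varphi^2\le\frac{2A_k+3\operatorname{Var}_{\pi_k}\varphi}\omega\le\frac{10^5(M+\kappa d)}\omega\Big(\frac{A_k}{2M}+\mathscr E_k(\varphi)\Big).$$
Multiply by $wZ\alpha_k$, sum over $k$, and apply (B.1). The result is $\int\varphi^2d\mu\le\mathscr E(\varphi)/g$. Dividing by $1+wZ$ and bounding the variance by the second moment proves the gap.

Finally, $\chi^2(\delta_\circ\|\bar\mu)=wZ\le2$. Since the chain is lazy, the total variation distance after $T$ steps is at most $\frac12\sqrt2\,(1-g)^T\le e^{-gT}$. ∎

## C Hiding a Component

### C.1 The mass of a cone potential

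In the setting of Definition 2.1, let
$$Q(x)=|x|^2+(\kappa-1)(r\cos\psi-t\sin\psi)^2,\qquad a=1+(\kappa-1)\sin^2\psi .$$
The function $r\cos\psi-t\sin\psi$ is $1$-Lipschitz and non-positive on $C_v$. Hence
$$\operatorname{dist}(x,C_v)\ge(r\cos\psi-t\sin\psi)_+ . \tag{C.1}$$
Equality holds when $t>0$: a point with $t>0$ outside $C_v$ projects onto a boundary ray of the cone at exactly this distance. So $2W_v\ge Q$ outside $C_v$, and $2W_v\le Q$ on $\{t>0\}$.

**Lemma C.1.** For $\beta\ge0$, let
$$I_\beta=\Big(\frac{2\pi}{a+\beta}\Big)^{n/2}\Big(\frac{(a+\beta)^2}{(1+\beta)(\kappa+\beta)}\Big)^{(n-1)/2}.$$
Then
$$\frac12I_\beta\le\int_{\mathbb R^n} e^{-W_v}q_\beta\le I_\beta+\Big(\frac{2\pi}{1+\beta}\Big)^{n/2}\sin^{n-1}\psi .$$

*Proof.* As a quadratic form in $(t,r)$, the function $Q+\beta|x|^2$ has eigenvalues $1+\beta$ and $\kappa+\beta$. Its $t^2$ coefficient is $a+\beta$, and its cross term is negative. So for some $b_\beta>0$,
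$$Q+\beta|x|^2=(a+\beta)(t-b_\beta r)^2+\frac{(1+\beta)(\kappa+\beta)}{a+\beta}\,r^2 .$$
Integrating first in $t$ and then over $v^\perp$ gives $\int e^{-Q/2}q_\beta=I_\beta$. At least half of this integral comes from $t>0$, which proves the lower bound.

For the upper bound, the complement of $C_v$ contributes at most $I_\beta$. On $C_v$ the integrand is $e^{-(1+\beta)|x|^2/2}$, and $C_v$ occupies at most a $\sin^{n-1}\psi$ fraction of the sphere by Lemma F.6. ∎

### C.2 Exact cancellation

Fix a smooth function $\xi\ge0$ with $\xi(s)=e^s$ for $s\le1$ and $\xi(s)=0$ for $s\ge2$. Let $B\ge1$ be a bound on $\xi$, $|\xi'|$ and $|\xi''|$.

**Lemma C.2.** Let $\zeta,\eta\in(0,1]$. Let $V_0$ be a quadratic with $(1+\zeta)I\preceq\nabla^2V_0\preceq(\kappa-\zeta)I$, let $V\in\mathcal V_\kappa$, and suppose that $\nabla V(x_*)=\nabla V_0(x_*)$ at some point $x_*$. For $0<\theta\le\theta_0:=\zeta\eta/(100B\kappa^2)$, define
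$$h=V_0-V+\frac\eta2|x-x_*|^2,\qquad u=\theta\,\xi(h)\,e^{-\eta|x-x_*|^2/2},$$
$$f_1=(1-u)e^{-V_0},\qquad f_2=\theta e^{-V}.$$
Then:

1. $0\le u\le1/100$ and $|\nabla\ln(1-u)|\le1$.
2. $-\ln f_1\in\mathcal V_\kappa$.
3. $f_1+f_2=e^{-V_0}$ on the open set $\{h<1\}$.

*Proof.* Translate so that $x_*=0$. The gradient of $h$ is $\kappa$-Lipschitz and vanishes at $0$, so $|\nabla h|\le\kappa|x|$. Clearly $0\le u\le\theta B\le1/100$. We use the bounds $|x|e^{-\eta|x|^2/2}\le\eta^{-1/2}$ and $|x|^2e^{-\eta|x|^2/2}\le\eta^{-1}$. The product rule gives
$$|\nabla u|\le\theta B(\kappa+\eta)|x|e^{-\eta|x|^2/2}\le\frac{2\theta B\kappa}{\sqrt\eta}\le\frac\zeta{50},$$
which completes part 1. The gradient of $u$ is locally Lipschitz, and almost everywhere
$$\|\nabla^2u\|\le\theta B\big((\kappa+\eta)^2|x|^2+\kappa+\eta\big)e^{-\eta|x|^2/2}\le\frac{6\theta B\kappa^2}\eta\le\frac{6\zeta}{100}.$$
The Hessian of $-\ln(1-u)$ is $\frac{\nabla^2u}{1-u}+\frac{\nabla u\nabla u^\top}{(1-u)^2}$, so it has norm at most $\zeta$ almost everywhere. Thus $-\ln f_1$ differs from $V_0$ by a function with $\zeta$-Lipschitz gradient, which proves part 2.

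Where $h<1$, we have $u=\theta e^{V_0-V}$, which proves part 3. ∎

### C.3 Reduction to search

**Lemma C.3.** In Lemma C.2, let $V=V^v$ depend on a uniformly random unit vector $v$. Suppose that the functions $V^v$ are images of one another under rotations that preserve $V_0$ and $x_*$. Let $S_v=\{h>0\}$, and assume that
$$\theta_0\int e^{-V}\ge\int e^{-V_0},\qquad\quad \mathbb P_v(x\in S_v)\le\gamma\quad\text{for every }x .$$
Then there is a $\theta\in(0,\theta_0]$, independent of $v$, for which $\int f_1=\int f_2$. Fix this $\theta$, and let $\pi^v\propto f_1+f_2$.

Suppose that an algorithm, whose other inputs do not depend on $v$, makes at most $N$ local queries to $f_1+f_2$ and has error at most $1/4$ for every $v$. Then $N+1\ge1/(5\gamma)$.

*Proof.* The difference $\int f_2-\int f_1$ is continuous in $\theta$ and independent of $v$. It is negative for small $\theta$ and non-negative at $\theta_0$, so it has a zero. At that zero, Lemma C.2 gives
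$$\pi^v(S_v^c)\le\frac{\int e^{-V_0}}{2\int f_1}\le\frac1{1.98},\qquad\text{so}\qquad\pi^v(S_v)\ge0.49 .$$

Fix the random seed of the algorithm, and answer its queries according to $e^{-V_0}$, allowing at most $N$ of them. The queries and the output, if there is one, form a set of at most $N+1$ points that does not depend on $v$. With probability at least $1-(N+1)\gamma$, none of them lies in $S_v$.

In that case $f_1+f_2=e^{-V_0}$ near every query point. The run on the true oracle is then the same, and its output lies outside $S_v$. Averaging over the seed, there is a $v$ for which the output lies in $S_v$ with probability at most $(N+1)\gamma$. Hence $(N+1)\gamma\ge0.49-0.25>1/5$. ∎

## D Proof of Main Theorem

*Proof of Theorem 3.1(1).* Set
$$\zeta=d^{-1/2},\qquad\eta=\frac1d,\qquad\theta_0=\frac1{100B\kappa^2d^{3/2}},\qquad s=(2/\theta_0)^{2/d}>1 .$$
If $\rho-1<\zeta$, then $\Gamma^d\le(1+\frac1{4d})^{d/2}\le2$. If $s>\Gamma^2$, then $\Gamma^d<2/\theta_0$. In both cases the bound on $N$ is trivial for small $c$, and we may take $\pi_1=\pi_2=N(0,I)$. So assume $\rho-1\ge\zeta$ and $s\le\Gamma^2$.

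**The instance.** Apply Lemma C.2 with $x_*=0$ and
$$V_0=\frac{s\rho}2|x|^2,\qquad V=W_v,\qquad\sin^2\psi=\frac1{1+\rho}.$$
The curvature condition holds because $s\rho-1\ge\rho-1\ge\zeta$ and
$$\kappa-s\rho\ge\rho^2-\frac{(\rho+1)^2}4=\frac{(\rho-1)(3\rho+1)}4\ge\zeta .$$
Since $\nabla u(0)=0$, both components have their mode at $0$. For this angle, $a=\rho$ and $Q=\rho((t-br)^2+r^2)$. Lemma C.1 with $\beta=0$ gives
$$\theta_0\int e^{-W_v}\ge\frac{\theta_0}2\Big(\frac{2\pi}\rho\Big)^{d/2}=\int e^{-V_0}.$$

**The visible cone.** We claim that for all $x$,
$$2W_v(x)+\rho|x|^2\ge2\rho\,\Gamma^2r^2. \tag{D.1}$$
Outside $C_v$, the left side is at least
$$\rho\big((t-br)^2+t^2+2r^2\big)\ge\rho\Big(\frac{b^2}2+2\Big)r^2=2\rho\,\Gamma^2r^2 .$$
On $C_v$, it equals $(1+\rho)|x|^2\ge(1+\rho)^2r^2=4\rho\,\Gamma^2r^2$. This proves (D.1).

If $x\in S_v$, then $x\ne0$ and $2W_v(x)<(s\rho+\eta)|x|^2$. By (D.1),
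$$\frac{r^2}{|x|^2}<\frac{s+1+\eta}{2\Gamma^2}\le\frac s{\Gamma^2}\Big(1+\frac1{2d}\Big).$$
By Lemma F.6, this has probability at most $e^{1/4}s^{d/2}\Gamma^{-(d-1)}\le3\Gamma^{-(d-1)}/\theta_0$. Lemma C.3 now gives a family with equal weights for which
$$N+1\ge\frac{\theta_0\Gamma^{d-1}}{15}\ge\frac{c\,\Gamma^d}{\kappa^3d^2},$$
where we used $\Gamma\le\kappa^{1/4}$.

**The tilt coefficient.** Let $H_\beta=(2\pi/(\rho+\beta))^{d/2}$. We have
$$1\le\frac{(1+\beta)(\kappa+\beta)}{(\rho+\beta)^2}=1+\frac{\beta(\rho-1)^2}{(\rho+\beta)^2}\le\Gamma^2 .$$
Also $\rho+\beta\le\rho(1+\beta)$ and $\sin^2\psi\le1/\rho$. So Lemma C.1 gives
$$\frac\theta2\,\Gamma^{-(d-1)}H_\beta\le\int f_2q_\beta\le2\theta\sqrt\rho\,H_\beta\le H_\beta .$$
Since $\rho+\beta\le s\rho+\beta\le s(\rho+\beta)$ and $u\le1/100$, we also have
$$0.49\,\theta_0H_\beta\le\int f_1q_\beta\le H_\beta .$$
At $\beta=0$ the two integrals are equal, so $\theta\ge\theta_0/(5\sqrt\rho)$. Therefore
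$$c_{tilt}\ge\frac{\theta_0\,\Gamma^{-(d-1)}}{20\sqrt\rho}\ge\frac{c\,\Gamma^{-d}}{\kappa^3d^2}.\qquad∎$$

*Proof of Theorem 3.1(2).* By Lemma F.5(1), $f\le Z(\kappa/2\pi)^{d/2}$ everywhere, and each $\pi_k$ is at least $(2\pi)^{-d/2}e^{-\kappa R^2/2}$ at some $x_j$. Hence
$$Z\le Z_+\le M\kappa^{d/2}e^{\kappa R^2/2}Z .$$
So there is a first round $i_*\le J$ in which $wZ\ge1$, and $wZ\le2$ in all rounds $i\le i_*$.

There are at most $K(J+1)$ runs in these rounds. By Lemma B.1, their final states can be coupled with independent draws from the corresponding stationary distributions, so that all of them agree with probability at least $1-\epsilon/2$.

Each stationary draw in round $i_*$ equals $\circ$ with probability at most $1/2$. So with probability at least $1-2^{-K}\ge1-\epsilon/2$, some stationary draw lies in $\mathbb R^d$. Conditioned on this, the first such draw has law exactly $\pi$. The total variation error is therefore at most $\epsilon$.

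The algorithm takes at most $(J+1)KT$ steps. Each uses at most two evaluations of $f$ and $O(Md)$ further operations. The stated cost follows from (2.1). ∎

## E Separated Modes

### E.1 The tilt condition

*Proof of Theorem 3.3(1).* Fix $k$, translate so that $x_k=0$, and let $E_j(\beta)=\int\pi_jq_\beta$. It suffices to show that for all $j\ne k$ and $\beta>0$,
$$E_j(\beta)\le(1+\beta)^{-d/2}\le E_k(\beta). \tag{E.1}$$
Indeed, this gives $\int\pi q_\beta\le E_k(\beta)$, so the share of component $k$ is always at least $\alpha_k$.

The density proportional to $\pi_kq_\beta$ is $(1+\beta)$-strongly log-concave with mode $0$. By Lemma F.5(2), its second moment is at most $d/(1+\beta)$. So $(\ln E_k)'(\beta)\ge-\frac d{2(1+\beta)}$, and integrating from $0$ gives the second inequality in (E.1).

For the first inequality, let $\beta_0=\max\{7,\ln\kappa\}$ and $D=|x_j|$, so that $D^2\ge d(1+\beta_0)$.

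*Case 1: $\beta\ge\beta_0$.* Lemma F.5(1) and a Gaussian integral give
$$E_j(\beta)\le\kappa^{d/2}(1+\beta)^{-d/2}\exp\Big(-\frac{\beta D^2}{2(1+\beta)}\Big).$$
This suffices, because $\beta D^2/(1+\beta)\ge d\beta_0\ge d\ln\kappa$.

*Case 2: $\beta<\beta_0$.* For $X\sim\pi_j$, let $Y=\langle X-x_j,-x_j/D\rangle$. By Lemma F.5(2), $\mathbb Ee^{\lambda Y}\le e^{\lambda\sqrt d+\lambda^2/2}$ for $\lambda\ge0$. Moreover,
$$-\frac\beta2|X|^2\le-\frac\beta2(D-Y)^2\le\lambda(Y-D)+\frac{\lambda^2}{2\beta}.$$
Choosing $\lambda=\beta(D-\sqrt d)/(1+\beta)$ gives
$$E_j(\beta)\le\exp\Big(-\frac{\beta(D-\sqrt d)^2}{2(1+\beta)}\Big).$$
The inequality $(y-1)^2\ge1+2\ln y$ holds at $y=\sqrt8$, and for all larger $y$ by comparing derivatives. Applying it with $y=\sqrt{1+\beta_0}$, we get
$$\frac{(D-\sqrt d)^2}d\ge1+\ln(1+\beta_0)\ge\frac{1+\beta}\beta\ln(1+\beta).$$
This proves (E.1). ∎

### E.2 The lower bound

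*Proof of Theorem 3.3(2).* We use the cone potential on $\mathbb R^{d-1}$ with $\sin^2\psi=1/2$, so that $a=(\kappa+1)/2$. The hypothesis $\delta<\delta_\kappa$ says that $\ln(a^2/\kappa)>\kappa\delta/(\kappa-1)$.

Put $m=1+\eta$ and $s=a-\kappa\eta$. By continuity, we can fix $\eta\in(0,1/2)$, depending only on $\kappa$ and $\delta$, such that
$$m,s\in[1+\eta,\kappa-\eta]\qquad\text{and}\qquad\ln\frac{as}\kappa>\frac{m\kappa\delta}{\kappa-m}. \tag{E.2}$$

**The instance.** Write $x=(y,z)\in\mathbb R\times\mathbb R^{d-1}$, let $\ell=\sqrt{\delta d}+1$, and define
$$V_0=\frac m2(y-\ell)^2+\frac s2|z|^2,\qquad V=\frac\kappa2y^2+W_v(z)+\frac{m\kappa\ell^2}{2(\kappa-m)}.$$
With $y_*=-m\ell/(\kappa-m)$, completing the square gives
$$V-V_0=\frac{\kappa-m}2(y-y_*)^2+W_v(z)-\frac s2|z|^2 .$$
So Lemma C.2 applies with $x_*=(y_*,0)$ and $\zeta=\eta$, and $\theta_0$ does not depend on $d$. By Lemma C.1,
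$$\ln\frac{\int e^{-V}}{\int e^{-V_0}}\ge\frac d2\Big(\ln\frac{as}\kappa-\frac{m\kappa\delta}{\kappa-m}\Big)-O(\sqrt d).$$
By (E.2), the mass condition of Lemma C.3 holds for large $d$.

**The modes.** The mode of $f_2$ is $0$. On the line $z=0$, the function $f_1$ does not depend on $v$, and $\nabla_zf_1=0$. Its maximizer on this line is therefore a critical point. So this maximizer is the mode of $f_1$, and it does not depend on $v$.

At $(\ell,0)$ we have $|\nabla\ln f_1|\le1$ by Lemma C.2. By strong convexity, the mode of $f_1$ is within distance $1$ of $(\ell,0)$. Hence $\Delta\ge\ell-1=\sqrt{\delta d}$.

**The visible cone.** Since $\kappa-m\ge\eta$, we have $2h\le(s+\eta)|z|^2-2W_v(z)$. Let $t$ and $r$ be the axial and radial coordinates of $z$. If $t\le\eta|z|$, then $r\ge t$ and $(r-t)^2=|z|^2-2rt\ge(1-2\eta)|z|^2$. By (C.1),
$$2W_v(z)\ge|z|^2+\frac{\kappa-1}2(1-2\eta)|z|^2=(s+\eta)|z|^2,$$
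so $h\le0$. Thus $x\in S_v$ forces $t>\eta|z|$, and hence $r^2<(1-\eta^2)|z|^2$. By Lemma F.6, this has probability at most $(1-\eta^2)^{(d-2)/2}$. Lemma C.3 gives
$$N+1\ge\tfrac15(1-\eta^2)^{-(d-2)/2}.\qquad∎$$

## F Supplemental

**Lemma F.1** ([Nes04, Theorem 2.1.12]). If $V$ is $m$-strongly convex and $L$-smooth, then for all $x,y$,
$$(m+L)\langle\nabla V(x)-\nabla V(y),x-y\rangle\ge mL|x-y|^2+|\nabla V(x)-\nabla V(y)|^2 .$$

**Lemma F.2** (Stam's inequality [Sta59, Car91]). If a density $\mu$ on $\mathbb R^d$ has finite second moment and finite Fisher information $\mathcal I=\mathbb E_\mu|\nabla\ln\mu|^2$, then $-\int\mu\ln\mu\ge\frac d2\ln(2\pi e\,d/\mathcal I)$.

**Lemma F.3** ([Pré73]). If $F(x,s)$ is jointly log-concave, then $s\mapsto\int F(x,s)\,dx$ is log-concave.

**Lemma F.4** ([ALPW24, Theorem 1]). Let $p\propto e^{-V}$ with $V\in\mathcal V_\kappa$. Let $\mathscr E_p$ be the Dirichlet form of random walk Metropolis for $p$ with increments $N(0,\frac1{2\kappa d}I)$. Then $\operatorname{Var}_p\varphi\le3\cdot10^4\,\kappa d\,\mathscr E_p(\varphi)$ for all $\varphi\in L^2(p)$.

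As noted after that theorem, its lower bound on the gap does not require $V$ to be twice differentiable.

**Lemma F.5.** Let $X\sim p\propto e^{-V}$, where $V$ has a Lipschitz gradient and minimizer $x^*$.

1. If $V\in\mathcal V_\kappa$, then $(2\pi)^{-d/2}e^{-\kappa|x-x^*|^2/2}\le p(x)\le(\kappa/2\pi)^{d/2}e^{-|x-x^*|^2/2}$.
2. If $V$ is $m$-strongly convex, then $m\,\mathbb E|X-x^*|^2\le\mathbb E\langle X-x^*,\nabla V(X)\rangle=d$. Moreover, $\mathbb Ee^{\langle y,X-\mathbb EX\rangle}\le e^{|y|^2/(2m)}$ for all $y\in\mathbb R^d$.

*Proof.* Part 1 follows from $\frac12|x-x^*|^2\le V(x)-V(x^*)\le\frac\kappa2|x-x^*|^2$. The first claim in part 2 follows from strong convexity and integration by parts. The second is the Bakry–Émery criterion followed by Herbst's argument [BGL14, Sections 5.4 and 5.7]. ∎

**Lemma F.6** (Spherical caps). Let $n\ge2$, let $x\in\mathbb R^n$ be nonzero, and let $v$ be a uniformly random unit vector. Then $\mathbb P(r^2\le y|x|^2)\le y^{(n-1)/2}$ for all $y>0$.

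*Proof.* Assume $y\le1$, since otherwise there is nothing to prove. The variable $r^2/|x|^2$ has the $\mathrm{Beta}(\frac{n-1}2,\frac12)$ law, with density proportional to $s^{(n-3)/2}(1-s)^{-1/2}$. Rescaling gives
$$\int_0^ys^{(n-3)/2}(1-s)^{-1/2}\,ds=y^{(n-1)/2}\int_0^1s^{(n-3)/2}(1-ys)^{-1/2}\,ds,$$
and $(1-ys)^{-1/2}\le(1-s)^{-1/2}$. ∎
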